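\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Tower}{\textup{\textsc{Tower}}}
\newcommand{\obs}{\mathsf{obs}}
\newcommand{\outcome}{\mathsf{outcome}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\rtp}{\mathsf{rtp}}
\newcommand{\sh}{\mathsf{sh}}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\Pow}{\mathsf{Pow}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Ex}{\mathsf{Ex}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\win}{\mathsf{win}}
\newcommand{\lose}{\mathsf{lose}}

\title{Coverage Games with Partial Observation:\\ Do Finitely Many Agents Suffice?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In a coverage game, a coverer operates several agents that do not communicate, a disruptor responds to all of them with one strategy, and each objective has to be satisfied by some agent. In turn-based games with full observation, there is no reason to use more agents than objectives. When the agents observe the game only partially, additional agents can make up for missing information, and the first question is whether some finite number of them suffices. We call this the \emph{fleet problem}.

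We prove that the fleet problem is decidable, and \Tower-complete, for finite concurrent games with parity objectives and deterministic strategies in which the disruptor sees the vertices that an agent visits. Hardness holds already for turn-based games with blind agents and a single B\"uchi or co-B\"uchi objective. The least sufficient number of agents is computable, but has no elementary bound. The algorithm rests on a Ramsey-theoretic result about an auxiliary game played by nested teams: if the opponent can defeat every finite system of teams, then one strategy, taken from a computable finite set, defeats all of them. We also show that some assumption on the view of the disruptor is needed: when both the agents and the disruptor are blind, the fleet problem is undecidable.
\end{abstract}

\section*{Introduction}

\emph{Synthesis} and \emph{planning} ask for strategies that achieve given objectives in every environment. When several robots or processes are available, the objectives may be achieved collectively. Kupferman and Shenwald \cite{KS26} model this by \emph{coverage games}. One player, \emph{Coverer}, operates $k$ agents, each of which moves its own token in a game graph. Her opponent, \emph{Disruptor}, uses one strategy against all the agents, and so gives equal responses to tokens with equal histories. Coverer wins if every objective in a set $\beta$ is satisfied by at least one of the $k$ plays.

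The games in \cite{KS26} are turn-based, and each agent sees the vertex of its token. The only use of additional agents is then to share the work. If any number of agents can cover $\beta$, then $|\beta|$ agents can, by taking one objective each. For B\"uchi and co-B\"uchi objectives this can be checked in polynomial time, whereas coverage by a given smaller number of agents is PSPACE-complete. Partial visibility and concurrency are among the extensions proposed in \cite[Section~7]{KS26}.

With limited sensors, additional agents have a second use. An agent that cannot tell which of two actions is right may fail, while two agents can try both. Thus a single objective may require many agents, and it may be that no finite number is enough. We study the \emph{fleet problem}: given a game with partial observation, is there a finite set of observation-based strategies that covers the objectives? For one objective, this is also the question whether a single agent can win when it receives a bounded number of bits of advice about the strategy of its environment.

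The algorithm in \cite{KS26} is based on \emph{forks}, the points at which tokens that have moved together separate. At a fork, the objectives are divided among the resulting teams, which then play independent games. Under partial observation, forks are hidden. Whether two different actions separate two tokens depends on a vertex that the agents do not see, so an agent does not know which of the others are still with it. It has to act at once as a member of many possible teams, and these teams keep forming and dissolving. The fleet problem provides no bound on their number or on the depth of their nesting.

Games with partial observation and one agent are solved by subset constructions \cite{Rei84,CDHR07}. The closest results on an unbounded number of agents concern \emph{population control} \cite{BDGGG19} and \emph{explorable automata} \cite{HIK24}. There, one player chooses letters that are common to all tokens, and a fully informed player moves the tokens. Deciding whether finitely many tokens suffice is EXPTIME-complete for population control, and for explorability up to parity index $[0,2]$, and doubly exponentially many tokens may be needed. The algorithms track how tokens flow between states. In our setting, one also has to track which agents belong to a common team. Non-elementary bounds are known for the memory of pure strategies in stochastic games with partial observation \cite{CD14}, where there is one agent and the difficulty comes from probabilistic transitions.

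Our main result is that the fleet problem is decidable, and \Tower-complete, for concurrent games with partially observing agents and parity objectives. As in \cite{KS26}, strategies are deterministic and Disruptor sees the sequence of vertices that a token visits. If her view may be restricted too, the problem is undecidable. Table~\ref{results} compares the settings.

\begin{table}[htb]
\centering\small
\begin{tabular}{llll}
\toprule
agents & Disruptor & fleet problem & least number of agents\\
\midrule
see vertices & sees vertices & PTIME \cite{KS26} & at most $|\beta|$ \cite{KS26}\\
partial view & sees vertices & \Tower-complete & computable, non-elementary\\
 & & {\footnotesize Ths.~\ref{upper},~\ref{lower}} & {\footnotesize Th.~\ref{size}}\\
blind & blind & undecidable & no computable bound\\
 & & {\footnotesize Th.~\ref{undec}} & {\footnotesize Th.~\ref{undec}}\\
\bottomrule
\end{tabular}
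\caption{Turn-based games with B\"uchi or co-B\"uchi objectives. The last two rows hold also for concurrent games and for parity objectives.}
\label{results}
\end{table}

Most of the work is in the upper bound. We first translate the problem to a game with full observation whose tokens are the elements of a finite partial order of teams (Theorem~\ref{reduction}). The order may be arbitrarily wide and deep, but at each moment only boundedly many teams on any chain have work to do. We then show that if the opponent wins on every order, she wins with one strategy that looks only at a bounded summary of the current position (Theorem~\ref{canonical}). There are finitely many such strategies, and we show how to test whether one of them wins on all orders (Lemma~\ref{test}).

The use of Ramsey theory to make a function depend only on order types is familiar from distributed computing \cite{NS95} and from model theory \cite{BP11}. We use the Graham--Rothschild theorem \cite{GR71} in this way in order to handle unbounded width. Unbounded depth requires two further constructions (Lemmas~\ref{blanks} and~\ref{late}). The test relies on an alternating version of Hennie's crossing-sequence argument \cite{Hen65}.

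\section{Preliminaries}

\subsection{Games with partial observation}
For $k\in\Nat$, let $[k]=\{1,\ldots,k\}$. A \emph{game graph} is a tuple $G=\langle V,v_0,A,B,\delta,O,\obs\rangle$. Here $V$ is a finite set of vertices, $v_0\in V$ is initial, $A$ and $B$ are finite nonempty sets of actions for an agent and for Disruptor, $\delta:V\times A\times B\to V$ is a transition function, and $\obs:V\to O$ maps vertices to a finite set of observations. The graph is \emph{turn-based} if at each vertex $\delta$ depends on at most one of the two actions. The agents are \emph{blind} if $|O|=1$. The graphs of \cite{KS26} correspond to turn-based graphs in which $\obs$ is injective.

A strategy for an agent is a function $f:O^*\to A$, and a strategy for Disruptor is a function $g:V^+\to B$. They generate the play $\outcome(f,g)=v_0v_1\cdots$ with
\[
v_{t+1}=\delta\bigl(v_t,\ f(\obs(v_1)\cdots\obs(v_t)),\ g(v_0\cdots v_t)\bigr).
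\]
A strategy has \emph{finite memory} if it is computed by a finite automaton with output. We identify an agent with its strategy, and a blind agent with a word in $A^\omega$.

A \emph{parity objective} assigns a priority in $\Nat$ to each vertex, and a play satisfies it if the largest priority that occurs infinitely often is even. B\"uchi and co-B\"uchi objectives, which require a set of vertices to be visited infinitely often and finitely often, respectively, are special cases. Parity objectives are prefix-independent. We use standard results on automata and games \cite{GTW02}. In particular, in a finite turn-based game with full observation, a player whose objective is a disjunction of parity conditions has a memoryless winning strategy whenever her opponent has no winning strategy \cite{Kla94}.

\subsection{Fleets}
A \emph{fleet} is a finite set $F$ of agents. It \emph{covers} a finite set $\beta$ of parity objectives if for every strategy $g$ of Disruptor and every $\alpha\in\beta$, there is $f\in F$ such that $\outcome(f,g)$ satisfies $\alpha$. The \emph{fleet problem} is to decide, given $G$ and $\beta$, whether some fleet covers $\beta$. Since a finite union of fleets is a fleet, it suffices to solve the problem for each objective separately.

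\begin{exa}
Let $V=\{v_0,v_1,\win,\lose\}$, $A=\{0,1\}$, and $B=\{\mathsf{wait},\mathsf{test}\}$, and let the agents be blind. The action $\mathsf{wait}$ leaves the token in place. The action $\mathsf{test}$ moves it from $v_0$ to $v_1$ if the agent plays $0$, from $v_1$ to the sink $\win$ if the agent plays $1$, and from either vertex to the sink $\lose$ otherwise. The objective is to avoid $\lose$.

Every strategy of Disruptor is beaten by some agent, and an agent that tosses a fair coin wins with probability at least $1/4$. Still, no fleet covers the objective. For every fleet there are two times at which each of its agents plays the same action, and Disruptor tests at these times. Suppose now that $\mathsf{wait}$ leads from $v_1$ to $\win$, so that the two tests have to be consecutive. One agent still does not suffice, but the fleet $\{(01)^\omega,(10)^\omega\}$ is covering.
\end{exa}

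The class \Tower{} consists of the problems solvable in time bounded by a tower of exponentials whose height is an elementary function of the size of the input. Hardness is with respect to elementary reductions \cite{Sch16}.

\section{Properties of Covering Fleets}

In this section we solve the case of a given number of agents, and then translate the fleet problem to a family of games with full observation.

\subsection{Fleets of a given size}

\begin{thm}\label{given k}
Given $G$, $\beta$, and $k$, we can decide in time doubly exponential in $|G|+|\beta|+k$ whether a fleet of at most $k$ agents covers $\beta$. If so, there is such a fleet whose agents have finite memory.
\end{thm}
\begin{proof}
A tuple of $k$ agents is a labeling of the tree $O^*$ by $A^k$. For $\alpha\in\beta$, consider the alternating parity tree automaton whose states are the pairs $(v,T)$ with $v\in V$ and $\emptyset\neq T\subseteq[k]$. The initial state is $(v_0,[k])$, and $(v,T)$ has the priority of $v$. In state $(v,T)$, on the letter $(a_1,\ldots,a_k)$, the universal player chooses $b\in B$. The existential player then chooses $u\in V$ for which $T_u=\{i\in T:\delta(v,a_i,b)=u\}$ is nonempty, and the automaton proceeds in direction $\obs(u)$ with state $(u,T_u)$.

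The sets $T$ only decrease, so some agent belongs to all the sets along a play of the acceptance game. Hence, if the existential player wins, the agents cover $\alpha$. If the universal player wins, then the choices of her winning strategy are determined by the sequence of vertices. It is therefore a strategy for Disruptor, and it defeats each of the agents. So the conjunction of these automata accepts exactly the covering tuples. Its emptiness can be decided in time exponential in its size, and if it is not empty, it accepts a regular tree.
\end{proof}

\subsection{Hidden forks}
Fix an objective $\alpha$ and a fleet $F$. A team $T\subseteq F$ \emph{covers at} $(h,v)\in O^*\times V$ if the strategies $w\mapsto f(hw)$, for $f\in T$, cover $\alpha$ from the initial vertex $v$. An \emph{edge} is a triple $(v,b,u)\in V\times B\times V$. The team $T$ \emph{supports} $(v,b,u)$ at $h$ if $\delta(v,f(h),b)=u$ for all $f\in T$, and $T$ covers at $(h\cdot\obs(u),u)$. The first part of the next lemma adapts the decomposition at forks from \cite[Section~3.2]{KS26}.

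\begin{lem}\label{fork}
\leavevmode
\begin{enumerate}
\item If $T$ covers at $(h,v)$, then for every $b\in B$, some subset of $T$ supports an edge $(v,b,u)$ at $h$.
\item If $T$ supports $(u_t,b_t,u_{t+1})$ at $h_t$ and $h_{t+1}=h_t\cdot\obs(u_{t+1})$, for all $t\geq0$, then $u_0u_1\cdots$ satisfies $\alpha$.
\end{enumerate}
\end{lem}
\begin{proof}
For the first part, let $T_u=\{f\in T:\delta(v,f(h),b)=u\}$. If the claim fails, then for every $u$ there is a strategy $g_u$ that defeats all the agents of $T_u$ from $(h\cdot\obs(u),u)$. By playing $b$, and following $g_u$ when the token reaches $u$, Disruptor defeats all of $T$ from $(h,v)$. For the second part, $T$ covers at $(h_1,u_1)$, and when Disruptor plays $b_1,b_2,\ldots$, all its agents generate $u_1u_2\cdots$.
\end{proof}

\subsection{Organization games}
A \emph{term} is an expression $\ell[\tau_1,\ldots,\tau_m]$, where $\ell$ is a label, $m\geq0$, and $\tau_1,\ldots,\tau_m$ are terms, which form its \emph{list}. We also view terms as ordered labeled trees. The \emph{height} of a term is the number of edges on its longest branch. To \emph{reduce} a word or a list, we delete every entry that equals an earlier one. To reduce a term, we reduce all its lists, from the leaves up.

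An \emph{organization} is a finite partial order $(P,<)$ with a greatest element, called the \emph{root}, together with a linear extension of $<$, called the \emph{listing order}. Its elements are \emph{nodes}. Let $\Lambda$ be a finite set of labels that includes the \emph{blank} label $\bot$. A \emph{configuration} is a function $c:P\to\Lambda$, and a node is \emph{active} in $c$ if its label is not $\bot$. The \emph{type} $\tp_c(x)$ of a node $x$ is the reduction of
\[
c(x)\,[\,\tp_c(y): y<x \text{ is active}\,],
\]
with the nodes $y$ taken in listing order. Note that $y$ ranges over all active nodes below $x$, and not only over the maximal ones. The type $\tp(c)$ of $c$ is the type of the root. The \emph{unordered type} is obtained from the type by recursively replacing lists by sets.

An \emph{organization game} consists of $\Lambda$, a finite nonempty set $O$ of observations, and the following components.
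\begin{itemize}
\item A relation $\Delta\subseteq\Lambda\times O\times\Lambda$ that contains $\{\bot\}\times O\times\Lambda$.
\item A priority for each label, where the priority of $\bot$ is even and maximal.
\item A number $n$, a set of \emph{legal} unordered types, and a subset of \emph{initial} ones. Legal types have height at most $n$ and no blank labels.
\end{itemize}
We call a type or a configuration legal or initial if its unordered type is. The game can be played on every organization $P$. First, \emph{Manager} chooses an initial configuration $c_0$. In round $t$, \emph{Spoiler} chooses $o_t\in O$, and Manager chooses a legal configuration $c_{t+1}$ with $(c_t(x),o_t,c_{t+1}(x))\in\Delta$ for all $x\in P$. Manager wins the play if it is infinite and the sequence of labels of every node satisfies the parity condition.

In the translation below, a node stands for a team. Its label specifies the vertices for which the team is responsible and the edges along which all its members move together.

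\begin{thm}\label{reduction}
Given $G$ and a parity objective $\alpha$, we can construct an organization game, with exponentially many labels and $n=2|V|^2|B|$, such that some fleet covers $\alpha$ iff Manager wins on some organization.
\end{thm}
\begin{proof}
Consider the sequences $E_0E_1\cdots$ of sets of edges such that $u_su_{s+1}\cdots$ satisfies $\alpha$ whenever $(u_t,b_t,u_{t+1})\in E_t$ for all $t\geq s$. A nondeterministic B\"uchi automaton with polynomially many states recognizes the complement of this language. So the language has a deterministic parity automaton $\mathcal A$ of exponential size, all of whose states are reachable. Since the language is prefix-independent, $\mathcal A$ recognizes it from each of its states.

The labels are $\bot$, a label $\top$, and the triples $(K,E,q)$, where $K\subseteq V$, $E$ is a set of edges, at least one of $K$ and $E$ is nonempty, and $q$ is a state of $\mathcal A$. We write $K_x$ and $E_x$ for the sets in the label of $x$, and take them to be empty for $\bot$ and $\top$. A triple has the priority of $q$, and $\bot$ and $\top$ have the same maximal even priority.

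Besides the transitions from $\bot$, the relation $\Delta$ contains $(\top,o,\top)$ for all $o$. It leads from $(K,E,q)$, on $o$, to $\bot$ or to any triple whose state is the $E$-successor of $q$, provided that the new set of vertices contains
\begin{equation}\label{post}
\{u:(v,b,u)\in E\text{ for some }v,b\text{, and }\obs(u)=o\}.
\end{equation}
A configuration is legal if its root is labeled $\top$, its type has height at most $n$, and the following hold.
\begin{description}
\item[(L1)] For every node $x$, $v\in K_x$, and $b\in B$, there are $y\leq x$ and $u$ with $(v,b,u)\in E_y$.
\item[(L2)] For every chain $Y$, there is $a\in A$ such that $\delta(v,a,b)=u$ for all $x\in Y$ and $(v,b,u)\in E_x$.
\end{description}
It is initial if in addition $v_0\in K_x$ for some $x$. These conditions depend only on the unordered type.

Assume first that Manager wins on $P$, and let $c_h$ be the configuration he chooses after the observations $h$. For each maximal chain $Y$, let $f_Y(h)$ be an action given by (L2) in $c_h$. We show that these agents cover $\alpha$. Given $g$, we construct a play $v_0v_1\cdots$ and nodes $x_0\geq x_1\geq\cdots$ such that $v_t\in K_{x_t}$ in $c_{h_t}$, where $h_t=\obs(v_1)\cdots\obs(v_t)$. The node $x_0$ exists because $c_\varepsilon$ is initial. For $b_t=g(v_0\cdots v_t)$, condition (L1) gives $x_{t+1}\leq x_t$ and $v_{t+1}$ with $(v_t,b_t,v_{t+1})\in E_{x_{t+1}}$ in $c_{h_t}$, and \eqref{post} maintains the invariant. The nodes $x_t$ are eventually equal to one node, which from then on is labeled by triples. Its states form an accepting run of $\mathcal A$, so the play satisfies $\alpha$. The play is $\outcome(f_Y,g)$ for every maximal chain $Y$ that contains all the nodes $x_t$.

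Assume now that $F$ covers $\alpha$. Let $P$ consist of the nonempty subsets of $F$, ordered by inclusion, and a new root. For $h\in O^*$, let $E_T(h)$ contain the edges $(v,b,u)$ such that $T$ is a minimal team that supports $(v,b,u)$ at $h$, and $h$ is empty or ends with $\obs(v)$. Let $K_F(\varepsilon)=\{v_0\}$, let $K_T(\varepsilon)=\emptyset$ for $T\neq F$, and let $K_T(ho)$ be the set \eqref{post} for $E=E_T(h)$. After $h$, Manager labels $T$ by these two sets, or by $\bot$ if both are empty. He chooses a state of $\mathcal A$ arbitrarily when $T$ becomes active, and updates it while $T$ stays active.

If $v\in K_T(h)$, then $T$ covers at $(h,v)$, so Lemma~\ref{fork}(1) gives (L1). For (L2), take the action of an agent in the least team of the chain. By minimality, each edge belongs to $E_T(h)$ for at most one team $T$ in a chain. So a chain contains at most $n/2$ teams with $E_T(h)\neq\emptyset$, and at most $n/2$ teams with $K_T(h)\neq\emptyset$, which gives the bound on the height. Finally, a node that is blank infinitely often satisfies the parity condition, and a team that is eventually always active satisfies it by Lemma~\ref{fork}(2).
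\end{proof}

\section{Canonical Strategies in Organization Games}

Fix an organization game, and let $\Theta$ be the finite set of reduced terms over $\Lambda\setminus\{\bot\}$ of height at most $n$. A function $\kappa$ from the configurations of $P$ to $O$ is \emph{spoiling} if Manager wins no play in which $o_t=\kappa(c_t)$ for all $t$. Only its values on legal configurations matter. The objective of Spoiler is a disjunction of parity conditions, so $P$ has a spoiling function iff Manager does not win on $P$. In this section we prove that one function of types can serve all organizations.

\begin{thm}\label{canonical}
Manager wins on no organization iff there is $\chi:\Theta\to O$ such that $\chi\circ\tp$ is spoiling on every organization.
\end{thm}

One direction is immediate. For the other, \emph{we assume in the rest of the section that every organization has a spoiling function}.

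We improve spoiling functions by letting Spoiler imagine that she plays on a larger organization. A \emph{lift} of $P$ is an organization $P'$ with a partial map $\varphi$ from $P'$ to $P$ that sends the root to the root and satisfies
\[
\{\varphi(y):y<x,\ y\in\mathrm{dom}\,\varphi\}=\{z:z<\varphi(x)\}\qquad\text{for all }x\in\mathrm{dom}\,\varphi.
\]
For a configuration $c$ of $P$, let $c^\varphi$ be $c\circ\varphi$ on the domain of $\varphi$, and $\bot$ elsewhere.

\begin{lem}\label{lift}
If $\kappa$ is spoiling on a lift of $P$, then $c\mapsto\kappa(c^\varphi)$ is spoiling on $P$.
\end{lem}
\begin{proof}
By induction on the order, the unordered type of $x\in\mathrm{dom}\,\varphi$ in $c^\varphi$ is that of $\varphi(x)$ in $c$. So $c\mapsto c^\varphi$ preserves legal and initial configurations. Each node of the lift either copies a node of $P$ or stays blank. Hence, plays won by Manager are mapped to plays won by Manager.
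\end{proof}

\subsection{Ignoring repeated siblings}
A surjection $\rho:[N]\to[w]$ is \emph{rigid} if the least preimages of $1,\ldots,w$ form an increasing sequence. The Graham--Rothschild theorem \cite{GR71} states that for all $j\leq w$ and $r$, there is $N$ such that for every $r$-coloring of the rigid surjections $[N]\to[j]$, there is a rigid surjection $\rho:[N]\to[w]$ for which all the maps $\pi\circ\rho$, with $\pi:[w]\to[j]$ a rigid surjection, have the same color. We need the following consequence, in which words are viewed as functions on positions.

\begin{lem}\label{words}
For every finite alphabet $\Gamma$ and all $w,r\geq1$, there is $N$ such that for every $r$-coloring of $\Gamma^N$, there is a surjection $\rho:[N]\to[w]$ for which the color of $u\circ\rho$, for $u\in\Gamma^w$, depends only on the reduction of $u$.
\end{lem}
\begin{proof}
A word with $j$ distinct letters is uniquely of the form $\iota\circ\pi$, where $\pi$ is a rigid surjection onto $[j]$ and $\iota:[j]\to\Gamma$ is its reduction. Color each rigid surjection $\pi:[N]\to[j]$ by the function that maps $\iota$ to the color of $\iota\circ\pi$. For $N$ large enough, we can apply the Graham--Rothschild theorem for $j=1,\ldots,w$ in turn, and let $\rho$ be the composition of the resulting maps. Rigid surjections are closed under composition, so each application preserves what the previous ones achieved.
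\end{proof}

By a \emph{tree of depth $d$} we mean a finite ordered tree all of whose leaves have depth $d$. It is an organization under the descendant relation, listed in post-order. A configuration $c$ of a tree is a term over $\Lambda$, and its \emph{shape} $\sh(c)$ is the reduction of this term. Unlike types, shapes retain the blank nodes.

\begin{lem}\label{shapes}
There is a function $\chi_{\sh}$ from shapes to $O$ such that $\chi_{\sh}\circ\sh$ is spoiling on every tree of every depth.
\end{lem}
\begin{proof}
Let $T_{d,w}$ be the complete $w$-ary tree of depth $d$. We first show that for all $d,w,r$, there is a tree $U$ of depth $d$ with the following property. For every $r$-coloring of the configurations of $U$, there is $\varphi:U\to T_{d,w}$ that maps the root to the root and the children of each node onto the children of its image, such that the color of $c\circ\varphi$ depends only on $\sh(c)$.

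The proof is by induction on $d$, using the usual product argument (compare \cite{She88}). The case $d=0$ is trivial. For $d>0$, let $\Gamma$ be the set of shapes of configurations of $T_{d-1,w}$, and take $N$ from Lemma~\ref{words} for $\Gamma$, $w$, and $r^{|\Lambda|}$ colors. Choose trees $U_1,\ldots,U_N$ of depth $d-1$ in turn, where $U_j$ is given by the induction hypothesis for $r^{m_j}$ colors, with
\[
m_j=|\Lambda|\cdot|\Gamma|^{N-j}\cdot\prod_{i<j}|\Lambda|^{|U_i|}.
\]
The tree $U$ consists of a root with the subtrees $U_1,\ldots,U_N$.

Given a coloring, we choose maps $\varphi_j:U_j\to T_{d-1,w}$ for $j=N,\ldots,1$. Suppose that the color of
\[
\ell[e_1,\ldots,e_j,\ c_{j+1}\circ\varphi_{j+1},\ldots,c_N\circ\varphi_N]
\]
depends on $c_{j+1},\ldots,c_N$ only through their shapes, for all labels $\ell$ and configurations $e_i$ of $U_i$. Color $e_j$ by the function that maps $\ell$, $e_1,\ldots,e_{j-1}$, and these shapes to the above color. There are at most $r^{m_j}$ such functions, so the choice of $U_j$ provides $\varphi_j$ for which the same holds with $j-1$ in place of $j$. In the end, the color of $\ell[c_1\circ\varphi_1,\ldots,c_N\circ\varphi_N]$ depends only on $\ell$ and the word $\sh(c_1)\cdots\sh(c_N)$. This defines a coloring of $\Gamma^N$ by functions of $\ell$. Take $\rho$ from Lemma~\ref{words}, and let $\varphi$ map $U_j$, by $\varphi_j$, onto the $\rho(j)$-th subtree of the root of $T_{d,w}$. This completes the induction.

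Now take as the coloring a spoiling function on $U$. By Lemma~\ref{lift}, there is a function $\chi_{d,w}$ on shapes of depth $d$ such that $\chi_{d,w}\circ\sh$ is spoiling on $T_{d,w}$. It is also spoiling on every tree of depth $d$ and degree at most $w$, since repeating last children lifts such a tree to $T_{d,w}$ without changing shapes. There are finitely many shapes of depth $d$, so one function equals $\chi_{d,w}$ for infinitely many $w$. We use it as $\chi_{\sh}$ on the shapes of depth $d$.
\end{proof}

\subsection{Ignoring blank nodes}
A shape reveals how the active nodes are grouped by blank ones. We hide this by adding blank nodes for all possible groupings. What remains visible is the level at which each active node appears.

A \emph{ranked organization} is an organization with a function $\rk:P\to\Nat$ such that $y<x$ implies $\rk(y)<\rk(x)$. The \emph{ranked types} $\rtp_c(x)$ and $\rtp(c)$ are defined like types, with the label $(c(x),\rk(x))$ in place of $c(x)$. A \emph{ranked term} is a term over $\Lambda\times\Nat$ in which the ranks strictly decrease along branches. Its rank is the rank of its root. A function $\chi$ from ranked terms to $O$ is \emph{universal} if $\chi\circ\rtp$ is spoiling on every ranked organization.

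\begin{lem}\label{blanks}
There is a universal function.
\end{lem}
\begin{proof}
For a list $L$ without repetitions, let $\Pow(L)$ be the list of all terms $\bot[M]$, where $M$ is a nonempty sequence of distinct entries of $L$, in any order. The terms are sorted by the length of $M$, and then lexicographically.

Given a ranked organization $P$, define lists $W^x_t$ of terms over $P\cup\{\bot\}$ by
\[
W^x_0=(\bot[\,]),\qquad W^x_{t+1}=\Pow(W^x_t)\cdot\bigl(y[W^y_t]:y<x,\ \rk(y)=t\bigr),
\]
with the nodes $y$ in listing order. By induction on $t$, the entries of $W^x_t$ are trees of depth $t$, and the elements of $P$ that occur in them are exactly the nodes $y<x$ with $\rk(y)<t$. Let $x_0$ be the root of $P$. The tree $x_0[W^{x_0}_{\rk(x_0)}]$ is thus a lift of $P$, where $\varphi$ maps each node labeled $y\in P$ to $y$.

Fix a configuration $c$ of $P$, and let $c_*$ be the operation on terms and lists that replaces each $y$ by $c(y)$ and then reduces. We have $c_*\Pow(L)=\Pow(c_*L)$. Indeed, the first sequence $M$ with a given image $c_*M$ consists of the first preimages in $L$ of the entries of this image, and first preimages are ordered in $L$ as their images are in $c_*L$. Hence, writing $X^x_t=c_*W^x_t$, the list $X^x_{t+1}$ is the reduction of
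\[
\Pow(X^x_t)\cdot\bigl(c(y)[X^y_t]:y<x,\ \rk(y)=t\bigr).
\]
By induction on $t$, if $y<x$, then every entry of $X^y_t$ is an entry of $X^x_t$. So when $y$ is blank, the term $c(y)[X^y_t]$ already occurs in $\Pow(X^x_t)$, and we may let $y$ range over active nodes only. Another induction on $t$ now shows that $X^x_t$ is determined by $t$ and $\rtp_c(x)$, in a way that does not depend on $P$.

It follows that there is a single function $S$ such that $\sh(c^\varphi)=S(\rtp(c))$ for all $P$ and $c$. By Lemmas~\ref{lift} and~\ref{shapes}, the function $\chi_{\sh}\circ S$, extended arbitrarily to the other ranked terms, is universal.
\end{proof}

\subsection{Ignoring late copies}
A ranked type distinguishes between nodes that have the same type and different ranks, so its size is still unbounded. We next add copies of each node with raised ranks, among which the later nodes of the same type disappear.

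For a ranked term $\sigma$ and a strictly increasing function $\theta$ defined on the ranks that occur in it, let $\theta\sigma$ be the result of applying $\theta$ to all these ranks. We call $\theta\sigma$ a \emph{late copy} of $\sigma$ if $\theta(s)>s$ for every rank $s$ in $\sigma$. For $r\geq0$, an \emph{$r$-deletion} removes, from any one list in a ranked term, an entry that either equals an earlier entry of this list, or has height less than $r$ and is a late copy of an earlier entry. Let $\approx_r$ be the equivalence generated by $r$-deletions. Note that replacing a subterm by an equivalent one results in an equivalent term.

\begin{lem}\label{late}
For every $r\geq0$, there is a universal function that is invariant under $\approx_r$.
\end{lem}
\begin{proof}
For $r=0$, reduce the term and apply the function from Lemma~\ref{blanks}. Assume that $\chi$ is universal and invariant under $\approx_r$. We construct a function $\chi'$ for $r+1$.

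A \emph{$t$-schedule} is a function $\mu:\{0,\ldots,t\}\to\Nat$ with $\mu(s)-\mu(s-1)\geq2^s$ for all $1\leq s\leq t$. For a $t'$-schedule $\lambda$ and $t<t'$, let $\Var(\lambda,t)$ be the finite list, in lexicographic order, of the $t$-schedules $\mu$ such that $\mu(t)<\lambda(t')$ and either $\mu(s)=\lambda(s)$ for all $s\leq t$, or $\mu(s)>\lambda(s)$ for all $s\leq t$. Its first entry is the restriction of $\lambda$. Also, $\Var$ is transitive: if $\mu\in\Var(\lambda,t)$ and $\nu\in\Var(\mu,s)$, then $\nu\in\Var(\lambda,s)$.

For a ranked term $\tau=(\ell,t)[\sigma_1,\ldots,\sigma_m]$ and a $t$-schedule $\lambda$, define the \emph{expansion}
\[
\Ex(\tau,\lambda)=(\ell,\lambda(t))\,\bigl[\,\Ex(\sigma_i,\mu):i\in[m],\ \mu\in\Var(\lambda,\rk(\sigma_i))\,\bigr],
\]
with the entries sorted by $i$ and then by $\mu$. Let $\chi'(\tau)=\chi(\Ex(\tau,\lambda_0))$, where $\lambda_0$ is the $\rk(\tau)$-schedule $s\mapsto2^{s+1}$.

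We first show that $\chi'$ is universal. Given a ranked organization $P$ with root $x_0$, let $P'$ consist of $(x_0,\lambda_0)$ and the pairs $(x,\mu)$ with $x<x_0$ and $\mu\in\Var(\lambda_0,\rk(x))$. Put $(y,\nu)<(x,\mu)$ if $y<x$ and $\nu\in\Var(\mu,\rk(y))$. List the pairs by $x$ and then by $\mu$, and give $(x,\mu)$ the rank $\mu(\rk(x))$. Since $\Var$ is transitive and its lists are nonempty, $P'$ is a ranked organization, and the projection $\varphi$ makes it a lift of $P$. By induction on $x$, the ranked type of $(x,\mu)$ in $c^\varphi$ is the reduction of $\Ex(\rtp_c(x),\mu)$. So $\chi'(\rtp(c))=\chi(\rtp(c^\varphi))$, and Lemma~\ref{lift} applies.

For invariance, we start with the following observation:
\begin{equation}\label{low}
\Ex(\sigma,\mu)\approx_r\mu\sigma\qquad\text{whenever $\sigma$ has height at most $r$.}
\end{equation}
Indeed, by induction on the height, each entry $\Ex(\sigma_i,\nu)$ in the list of $\Ex(\sigma,\mu)$ can be replaced by $\nu\sigma_i$, which has height less than $r$. For each $i$, the first of these entries is $\mu\sigma_i$. The others are late copies of it, and can be deleted.

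It suffices to show that if $\tau^-$ is obtained from $\tau$ by one $(r+1)$-deletion, then $\Ex(\tau,\lambda)\approx_r\Ex(\tau^-,\lambda)$ for every $\lambda$. By the recursive definition of $\Ex$, we may assume that the deletion is from the list of the root. Deleting a repeated entry only deletes repeated entries from the expansion. So suppose that the deleted entry is a late copy $\theta\sigma$ of an earlier entry $\sigma$, of height at most $r$ and rank $t$.

Consider $\mu'\in\Var(\lambda,\theta(t))$. For $s\leq t$, let $s^+$ be the least rank that occurs in $\sigma$ and is at least $s$, and put
\[
\mu(s)=\mu'(\theta(s^+))-\sum_{s<i\leq s^+}2^i.
\]
We claim that $\mu\in\Var(\lambda,t)$. Since $\mu'(\theta(s^+))\geq\lambda(\theta(s^+))>\lambda(s^+)$ and $\lambda$ is a schedule, we have $\mu(s)>\lambda(s)$. Also, $\mu(t)=\mu'(\theta(t))<\lambda(\rk(\tau))$. It remains to check the gaps, for $s\geq1$. If $s-1$ does not occur in $\sigma$, then $\mu(s)-\mu(s-1)=2^s$. If it does, then $\theta(s-1)<\theta(s^+)$ and $\theta(s^+)\geq s^++1$, so
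\[
\mu(s)-\mu(s-1)\geq2^{\theta(s^+)}-\sum_{s<i\leq s^+}2^i\geq2^{s+1}.
\]
This proves the claim. As $\mu$ agrees with $\mu'\circ\theta$ on the ranks in $\sigma$, we get from \eqref{low} that
\[
\Ex(\theta\sigma,\mu')\approx_r\mu'\theta\sigma=\mu\sigma\approx_r\Ex(\sigma,\mu).
\]
Thus, each entry that $\theta\sigma$ contributes to $\Ex(\tau,\lambda)$ is equivalent to an earlier entry, contributed by $\sigma$. We can replace it by that entry and delete it. What remains is $\Ex(\tau^-,\lambda)$.
\end{proof}

\subsection{Ignoring ranks}
Only boundedly many ranks are left, and the classical Ramsey theorem removes them.

\begin{proof}[Proof of Theorem~\ref{canonical}]
Let $\chi_n$ be universal and invariant under $\approx_n$. For $\tau\in\Theta$ and a set $Z\subseteq\Nat$ with as many elements as $\tau$ has nodes, let $\tau^Z$ be obtained by assigning the elements of $Z$ as ranks to the nodes of $\tau$, increasingly in post-order. Since $\Theta$ is finite, Ramsey's theorem gives an infinite $H\subseteq\Nat$ such that, for each $\tau\in\Theta$, the value $\chi_n(\tau^Z)$ is the same for all $Z\subseteq H$ of the right size. Let $\chi(\tau)$ be this value.

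Consider an organization $P$, and unfold it into an ordered tree $\hat P$. The root of $\hat P$ is a copy of the root of $P$, and the children of a copy of $x$ are copies of all the nodes $y<x$, in listing order. Order $\hat P$ by the descendant relation, list it in post-order, and assign it ranks from $H$ that increase in post-order. Then $\hat P$ is a ranked organization, and the map $\varphi$ from copies to originals makes it a lift of $P$.

Let $c$ be legal. We claim that the ranked type in $c^\varphi$ of every copy $\hat x$ of an active node $x$ is $\approx_n$-equivalent to $\tp_c(x)^Z$, for a set $Z$ of ranks taken from the subtree of $\hat x$. The list of this ranked type has one entry for each active proper descendant of $\hat x$. By induction, we can bring all these entries to the claimed form, and they have height less than $n$.

Suppose that two of these descendants are copies of nodes with the same type. Their types have the same height, so neither is a descendant of the other. All the ranks in the subtree of the earlier one are therefore smaller than all the ranks in the subtree of the later one. So the later entry is a late copy of the earlier one. Delete all such later entries.

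The remaining entries belong to children of $\hat x$. Indeed, if a copy of $z$ lies strictly below a child $\hat y$ of $\hat x$, then $z<y$, and so $\hat x$ has a child that is a copy of $z$ and precedes the whole subtree of $\hat y$. Hence, up to ranks, the remaining entries form the list of $\tp_c(x)$. They come from disjoint subtrees, taken from left to right, so their ranks increase in post-order. This proves the claim.

Applying the claim to the root gives $\chi_n(\rtp(c^\varphi))=\chi(\tp(c))$. By Lemma~\ref{lift}, the function $\chi\circ\tp$ is spoiling on $P$.
\end{proof}

\section{The Complexity of the Fleet Problem}

In this section we prove that the fleet problem is \Tower-complete, beginning with the upper bound.

\subsection{The upper bound}
Fix an organization game and a function $\chi:\Theta\to O$. In view of Theorem~\ref{canonical}, we need to decide whether $\chi\circ\tp$ is spoiling on every organization. On a given organization, the plays that follow $\chi\circ\tp$ and are won by Manager form an $\omega$-regular set. So if there is such a play, there is an ultimately periodic one. We search for its sequence of types.

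A \emph{lasso} is a word $\tau_1\cdots\tau_N$ of legal types, with $\tau_1$ initial, together with a position $t_0\in[N]$. The \emph{successor} of a position $t<N$ is $t+1$, the successor of $N$ is $t_0$, and the \emph{loop} is $\{t_0,\ldots,N\}$. A function $z:[N]\to\Theta\cup\{\bot\}$ determines a label at each position, namely the label of the root of $z(t)$, or $\bot$ if $z(t)=\bot$. We call $z$ a \emph{thread} if the labels at each position $t$ and at its successor are related by $\Delta$ on the observation $\chi(\tau_t)$, and the largest priority on the loop is even. The \emph{domain} of $z$ is the set of positions $t$ with $z(t)\neq\bot$.

Consider an organization with configurations $c_1,\ldots,c_N$. For a node $x$, let $z_x(t)$ be $\tp_{c_t}(x)$ if $x$ is active in $c_t$, and $\bot$ otherwise. These data form a \emph{realization} of $z$ if every $z_x$ is a thread and the thread of the root is $z$. Thus, $\chi\circ\tp$ fails to be spoiling on some organization iff there is a lasso for which $t\mapsto\tau_t$ has a realization. For $R:[N]\to2^\Theta$, a realization \emph{respects} $R$ if $z_x(t)\in R(t)\cup\{\bot\}$ for all $t$ and all nodes $x$ other than the root.

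For $s$ in the domain of a thread $z$, the \emph{truncation} of $z$ at $s$ agrees with $z$ on $s$ and its iterated successors, until a position with value $\bot$ is reached, if there is one, and is $\bot$ elsewhere. It is a thread, because all transitions from $\bot$ are allowed and the priority of $\bot$ is even and maximal. A realization of $z$ becomes a realization of the truncation when we blank its root at the appropriate positions. A thread \emph{starts at} $s$ if it equals its truncation at $s$.

We characterize the existence of a realization by a game between \emph{Builder} and \emph{Challenger}. Intuitively, Builder claims that he can produce the lists of $z$ from left to right, and Challenger names a point at which he is stuck. From a pair $(z,R)$, a round proceeds as follows.
\begin{enumerate}
\item Challenger chooses, for each $t$ in the domain of $z$, a prefix $C(t)$ of the list of $z(t)$, such that at least one of the prefixes is proper. Let $\nxt(t)$ be the entry that follows $C(t)$, if there is one.
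\item Builder chooses a position $s$ in the domain of $z$ and a thread $y$ that starts at $s$, with $y(s)=\nxt(s)$. It is required that $y(t)\in R(t)\cup\{\bot\}$ for all $t$, and that $y(t)$ is $\bot$, $\nxt(t)$, or an entry of $C(t)$, for all $t$ in the domain of $z$.
\item The game continues from $(y,R')$, where $R'(t)=R(t)\cap C(t)$ on the domain of $z$, and $R'(t)=R(t)$ elsewhere.
\end{enumerate}
A player who cannot move loses. If $t$ is in the domain of the current thread $z$, then all later threads have at $t$ either $\bot$ or a type of smaller height than $z(t)$. Hence,
\begin{equation}\label{few}
\text{each position is in the domain of at most $n+1$ threads of a play.}
\end{equation}
In particular, the length of plays is bounded.

\begin{lem}\label{builder}
Builder wins from $(z,R)$ iff the thread $z$ has a realization that respects $R$.
\end{lem}
\begin{proof}
Assume first that there is such a realization. We use induction on its size. Given the prefixes $C(t)$, let $x$ be the first node in the listing order, other than the root, such that $z_x(s)\notin C(s)\cup\{\bot\}$ for some $s$ in the domain of $z$. It exists because some prefix is proper. For every $t$ in the domain of $z$, if $z_x(t)\notin C(t)\cup\{\bot\}$, then $z_x(t)$ is the first type outside $C(t)$ to occur in $c_t$, so it is $\nxt(t)$. Builder can therefore choose the truncation of $z_x$ at $s$. The nodes below $x$ are listed before $x$, so together with $x$ they form a smaller realization of $z_x$ that respects $R'$. After blanking its root where needed, the induction hypothesis applies.

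Assume now that Builder wins. We use induction on the maximal length of a play from $(z,R)$. We construct a sequence of disjoint realizations, listed one after the other, in which the values of all threads are allowed by $R$. We maintain the invariant that for each $t$ in the domain of $z$, the reduced list of the types of all nodes that are active at $t$ is a prefix $C(t)$ of the list of $z(t)$. Initially the sequence is empty.

As long as some prefix is proper, let Challenger choose the current prefixes, and let $y$ and $s$ be a winning answer. By induction, $y$ has a realization that respects $R'$. Append it to the sequence. At each $t$ in the domain of $z$, the nodes below its root contribute only types in $C(t)$, and its root contributes no new type other than $\nxt(t)$. So the invariant is maintained, and $C(s)$ becomes longer. When no prefix is proper, add a root that carries the labels of $z$.
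\end{proof}

By \eqref{few}, the game returns to each position of the lasso only a bounded number of times. This allows a crossing-sequence argument in the style of \cite{Hen65}.

\begin{lem}\label{hennie}
Let $\mathcal M$ be an alternating one-tape Turing machine that moves its head in every step, stays between the end markers of its input, and visits each cell at most $m$ times on every branch of every computation. If $\mathcal M$ accepts some word, then it accepts one whose length is bounded by a tower of $O(m)$ exponentials in $|\mathcal M|$.
\end{lem}
\begin{proof}
For a content $u$ of an initial segment of the tape, we define its \emph{behaviors} $b_j(u)$. The behavior $b_0(u)$ is a constant. Let $Y$ range over sets of pairs that consist of a state and a value of $b_j$. The existential player \emph{forces} $Y$ if she can ensure that the computation either accepts inside the segment, or leaves it in a state $q'$ and with content $u'$ such that $(q',b_j(u'))\in Y$. Then, $b_{j+1}(u)$ is the set of pairs $(q,Y)$ such that she forces $Y$ when the head enters $u$ from the right in state $q$. Let $b(u)$ be the collection of sets $Y$, for $j=m$, that she forces when $\mathcal M$ starts at the left end of $u$. The number of values of $b$ is bounded by a tower of $O(m)$ exponentials in $|\mathcal M|$.

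Consider two configurations of $\mathcal M$ that differ only in initial segments $u_1$ and $u_2$, which lie to the left of the head. Suppose that $b_j(u_1)=b_j(u_2)$, and that from neither configuration can the head enter the segment more than $j$ times. We claim that both configurations are accepting or neither is. The two computation trees agree until the head enters the segment, which settles the case $j=0$. Suppose that, upon an entry, the first computation is in an accepting configuration. Let $Y$ consist of the pairs $(q',b_{j-1}(u'))$ of the accepting configurations in which it can next leave the segment. The existential player forces $Y$ in the first computation, and hence in the second. By induction on $j$, the second configuration is accepting too. The converse is symmetric.

The same argument shows that if $b(u_1)=b(u_2)$, then $\mathcal M$ accepts $u_1w$ iff it accepts $u_2w$, for all $w$. So the prefixes of a shortest accepted word have distinct values of $b$.
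\end{proof}

\begin{lem}\label{test}
Whether $\chi\circ\tp$ is spoiling on every organization can be decided in time bounded by a tower of $O(n+1)$ exponentials in $|\Lambda|+|O|$.
\end{lem}
\begin{proof}
We describe an alternating machine whose input is a word over $\Theta$ with a marked position. It checks that the input is a lasso and that $z:t\mapsto\tau_t$ is a thread. It then simulates the game from $(z,R)$, with $R(t)=\Theta$ for all $t$, and accepts if Builder wins. Cell $t$ stores $\tau_t$, $z(t)$, $y(t)$, $C(t)$, and $R(t)$. In a round, the machine writes the prefixes universally, writes $y$ existentially while checking the requirements on it, updates $z$ and $R$, and leaves the head in the domain of the new thread. An illegal move ends the computation in favor of the other player.

If $N$ belongs to neither of the domains of $z$ and $y$, then these domains are overlapping intervals, and the round takes a constant number of sweeps over them and the adjacent cells. Otherwise, it takes a constant number of sweeps over the whole tape. By \eqref{few}, each cell is visited $O(n+1)$ times.

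By Lemma~\ref{builder}, the machine accepts no word iff $\chi\circ\tp$ is spoiling on every organization. Both $|\Theta|$ and the size of the machine are bounded by a tower of $O(n+1)$ exponentials in $|\Lambda|+|O|$. By Lemma~\ref{hennie}, it suffices to run it on all inputs up to a length of the same kind.
\end{proof}

\begin{thm}\label{upper}
The fleet problem for parity objectives is in \Tower.
\end{thm}
\begin{proof}
For each $\alpha\in\beta$, construct the organization game of Theorem~\ref{reduction}, and apply Lemma~\ref{test} to all functions $\chi:\Theta\to O$. By Theorem~\ref{canonical}, some fleet covers $\alpha$ iff none of these functions is spoiling on every organization. The running time is bounded by a tower of exponentials of polynomial height.
\end{proof}

\subsection{The lower bound}
A blind agent with finite memory repeats itself. Disruptor can therefore have it present the same word several times, and inspect a different part of the word each time. We use this to evaluate quantifiers.

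\begin{thm}\label{lower}
The fleet problem is \Tower-hard, already for turn-based games with blind agents and a single B\"uchi or co-B\"uchi objective.
\end{thm}
\begin{proof}
Satisfiability of monadic second-order logic over nonempty finite words is \Tower-hard \cite{Sto74,Sch16}. Replace letters and first-order variables by set variables, bring the sentence to prenex form, and translate its quantifier-free part to an automaton. This is an elementary reduction to the following problem. Given quantifiers $Q_1,\ldots,Q_m$ with $Q_1=\exists$, and a deterministic finite automaton $\mathcal N$ over $\{0,1\}^m$ that rejects the empty word, decide whether there is $L$ such that
\begin{equation}\label{mso}
Q_1x_1\in\{0,1\}^L\ \cdots\ Q_mx_m\in\{0,1\}^L:\ \mathcal N\text{ accepts the word with tracks }x_1,\ldots,x_m.
\end{equation}

Let $A=\{0,1\}^m\cup\{\#\}$ and $B=\{0,1\}$. The game has $m+1$ phases. Each phase begins in its own \emph{waiting} vertex, where the token stays until Disruptor plays $1$. The token then stays in a \emph{seeking} vertex until the agent plays $\#$. After that, the game \emph{reads} the actions of the agent until the next $\#$, which ends the phase.

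While reading in phase $j\leq m$, the vertex records $j$ and the $j$-th bit of the last letter read. If $Q_j=\forall$ and this bit differs from the simultaneous action of Disruptor, the token moves to the sink $\lose$. In phase $m+1$, the game runs $\mathcal N$ on the letters it reads, and at the final $\#$ moves to the sink $\win$ if $\mathcal N$ accepts, and to $\lose$ otherwise. The objective is to stay eventually in a waiting vertex or in $\win$. It is both a B\"uchi and a co-B\"uchi objective.

Assume that \eqref{mso} holds for $L$, and take the fleet of all words $(\#w)^\omega$ with $w\in(\{0,1\}^m)^L$. Given $g$, we choose $x_1,\ldots,x_m$ in turn. We maintain the invariant that after phase $j$, the agents whose first $j$ tracks are $x_1,\ldots,x_j$ have the same history and have not lost, and the rest of \eqref{mso} is true. All agents play $\#$ at the same times, so waiting and seeking do not separate them. If $Q_j=\exists$, we choose $x_j$ that keeps the rest of \eqref{mso} true. If $Q_j=\forall$, we define $x_j$, letter by letter, as the actions of $g$ along the common history. Either $g$ waits forever along this history, or the agent with tracks $x_1,\ldots,x_m$ reaches $\win$. In both cases the objective is covered.

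Assume now that \eqref{mso} fails for all $L$. By Theorem~\ref{given k}, it suffices to defeat every fleet of agents with finite memory. These agents are words that are periodic from some common time $t_0$, with some common period $p$. Disruptor ends each wait so that the seeking vertex is entered at a time in $t_0+p\Nat$. An agent that does not play $\#$ from time $t_0$ on stays in a seeking vertex and loses. Every other agent presents the same word $w$ in all the phases.

After the first phase, the sequence of vertices reveals $L=|w|$, and before phase $j$ it reveals the first $j-1$ tracks of $w$. Disruptor maintains the invariant that the rest of \eqref{mso} is false for these tracks. An existential phase preserves this. In a universal phase, she plays the letters of a track $x_j$ that preserves it, and the agent either loses or has this track. In the last phase, $\mathcal N$ rejects $w$. So one strategy defeats all the agents.

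Finally, to make the game turn-based, split each step into two. Disruptor moves from $v$ to a new vertex $(v,b)$, which has the priority of $v$, and the agent moves from there to $\delta(v,a,b)$. The agents are blind, and Disruptor learns only her own actions, so the existence of a covering fleet is not affected.
\end{proof}

\begin{thm}\label{size}
Given $G$ and a set $\beta$ of parity objectives, we can compute a covering fleet of minimum size, with finite-memory agents, or determine that there is no covering fleet. No elementary function of the size of the input bounds the minimum size, even for the games in Theorem~\ref{lower}.
\end{thm}
\begin{proof}
Apply Theorem~\ref{upper}, and if the answer is positive, apply Theorem~\ref{given k} for $k=1,2,\ldots$ until a fleet is found. An elementary bound on the minimum size would, by Theorem~\ref{given k}, give an elementary algorithm for the fleet problem, contradicting Theorem~\ref{lower}.
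\end{proof}

\section{Coverage Games with a Blind Disruptor}

Lemma~\ref{fork} uses the ability of Disruptor to treat tokens with different histories independently. In this section we show that decidability can fail without it. Disruptor is \emph{blind} if her strategies are restricted to those that depend only on the length of the history, so that they are words in $B^\omega$.

\begin{thm}\label{undec}
When both the agents and Disruptor are blind, the fleet problem is undecidable, and the minimum size of a covering fleet has no computable bound. This holds already for turn-based games in which the only objective is to avoid a sink.
\end{thm}
\begin{proof}
It is undecidable whether a finite set $D$ of Wang tiles can tile some torus \cite{GK72}. Let $A=D$ and $B=D\cup\{\mathsf{open},\mathsf{close},\mathsf{stop}\}$. Besides the sinks $\win$ and $\lose$, the vertices store the last tile played by the agent, whether the agent is \emph{awake} or \emph{asleep}, and two flags, $\mathit{same}$ and $\mathit{above}$. Initially the agent is awake and the flags are false. If the agent plays a tile that does not fit to the right of its previous tile, the token moves to $\lose$. Otherwise, when the agent plays $a$, the action of Disruptor has the following effect.
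\begin{itemize}
\item $\mathsf{open}$ sets both flags to true.
\item A tile $b$ sets $\mathit{same}$ to false if $a\neq b$, and sets $\mathit{above}$ to false if $a$ does not fit on top of $b$.
\item $\mathsf{close}$ makes the agent awake if $\mathit{above}$ holds, and asleep if $\mathit{same}$ holds and $\mathit{above}$ does not.
\item $\mathsf{stop}$ moves the token to $\win$ if the agent is awake, and to $\lose$ otherwise.
\end{itemize}
The objective is to avoid $\lose$. The game is made turn-based as in the proof of Theorem~\ref{lower}.

Assume that $D$ tiles a torus, and take one agent for each row, repeated periodically. Whenever $\mathit{same}$ holds for an agent, $\mathit{above}$ holds for the agent of the next row. So if $\mathsf{close}$ puts some agent to sleep, then another agent is awake after it. Hence, some agent is awake at all times until a $\mathsf{stop}$, and the fleet is covering.

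Assume now that $D$ tiles no torus, and consider a fleet. Let $F$ be the set of its agents that never violate the horizontal constraint. For $f,f'\in F$, write $f\to f'$ if, at all but finitely many times, the tile of $f'$ fits on top of the tile of $f$. A cycle of $\to$ would give a tiling of a half-infinite cylinder, in which two equal columns delimit a tiling of a torus. So we can enumerate $F$ as $f_1,\ldots,f_k$ in such a way that $f_i\to f_j$ implies $i<j$.

Disruptor first plays $\mathsf{open}$ until all agents outside $F$ have lost. Then, for $i=1,\ldots,k$, she plays $\mathsf{open}$, copies the tiles of $f_i$ until $\mathit{above}$ is false for all of $f_1,\ldots,f_i$, and plays $\mathsf{close}$. This puts $f_i$ to sleep and wakes none of $f_1,\ldots,f_{i-1}$. Finally, she plays $\mathsf{stop}$, and all the agents lose.

For a given $k$, the existence of $k$ covering agents is expressible in the monadic second-order theory of $(\Nat,<)$, and is thus decidable. So a computable bound on $k$ would make the fleet problem decidable.
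\end{proof}

\section{Discussion}

Under partial observation, additional agents can compensate for missing information, and a non-elementary number of them may be needed for a single objective. We showed that it is nevertheless decidable whether finitely many suffice, as long as Disruptor sees the vertices. Theorem~\ref{canonical} and Lemma~\ref{test} apply to every organization game, and may be useful for other problems in which a system is built from unboundedly many nested components, each with its own liveness requirement.

Our algorithm searches for a strategy of Spoiler, and does not go through a bound on the size of a fleet. We do not know whether the minimum size is bounded by a tower of exponentials of polynomial height. It would also be interesting to locate the boundary between Theorems~\ref{upper} and~\ref{undec}, by identifying the patterns of observation for Disruptor under which the fleet problem stays decidable.

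Finally, \cite{KS26} proposes a variant in which Disruptor has $l$ strategies and may use different ones against different agents. In that variant, she can separate tokens that have the same history, and a covering fleet has to remain useful however it is divided into $l$ groups. We leave the fleet problem for $l\geq2$ open.

\end{document}
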